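\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setenumerate[0]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\jl}{\langle\lambda\rangle}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\begin{document}

\title[Short recordings of fractional neuronal networks]{Identifiability and optimal estimation in fractional neuronal networks from short recordings}
\author{Claude}
\date{Autonomous unpublished manuscript}

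\begin{abstract}
We study networks of neurons whose potentials obey nonlinear Caputo equations with rough latent inputs, and ask what one recording on an arbitrarily short time window reveals. For fractional Ornstein--Uhlenbeck inputs and analytic drifts, we prove that the laws of two such networks are either equivalent or singular, and we determine which case occurs. If neuron $i$ has order $\alpha_i$ and its input has Hurst index $H_i$, then the influence of neuron $j$ on neuron $i$ is identifiable exactly when $\alpha_j+H_j\le H_i+1/2$. In a homogeneous network, the drift is thus identifiable up to a constant if $\alpha\le1/2$, and no feature of it is identifiable if $\alpha>1/2$. For homogeneous networks we also construct explicit estimators of the order and of a directed coupling that use only the two neurons concerned. They allow unknown non-Gaussian inputs and any number of hidden neurons. With $n$ samples and $\alpha<1/2$, the minimax rate is $n^{-\min(\alpha,1/2-\alpha)}$, with an extra factor $\log n$ for the coupling when the order is unknown.
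\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Fractional neuronal models contain two kinds of memory. A Caputo derivative describes the memory of the membrane \cite{Teka}, and a coloured input describes the memory of the synaptic drive \cite{Pirozzi}. Only the potential is measured. The basic statistical problem is to separate the dynamics of the neuron from those of its input.

Ilmonen, Laurikkala, Pirozzi, Caputo and Viitasaari \cite{Source} considered this problem for the model
\[
D^\alpha V=AV+\eta,\qquad d\eta=\Theta(b-\eta)\,dt+\sigma\,dG,
\]
where $G$ has stationary increments. They recover $(\alpha,A)$ from the behaviour of $V$ as $t\to0$, assuming that the input starts from zero and is H\"older continuous of order $H>\alpha$. They leave open the treatment of interacting networks, the regime $H\le\alpha$, and exact asymptotics. Their result also raises a more basic question. The drift of an ordinary nondegenerate diffusion cannot be learned in bounded time, by Girsanov's theorem. Can the dynamics of a fractional system be learned from a short recording that misses the specially prepared initial instant?

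The guarantees for network inference that we know of require a long observation time or many trials. This is so for linear diffusions \cite{Bento}, for linear networks with coloured inputs \cite{Doddi}, and for the recent single-trajectory bounds on discrete-time linear fractional systems with white noise \cite{Zhang}. These works also observe every node, and hidden nodes are known to distort reconstructions based on covariances \cite{Ching}.

In this article we consider the nonlinear network
\[
D^{\alpha_i}V_i=F_i(V_1,\dots,V_d)+\eta_i,\qquad i=1,\dots,d,
\]
recorded once on a fixed window $[T_0,T_1]$ with $T_0>0$. The input $\eta_i$ has regularity $H_i$. We assume that potentials are smoother than inputs, that is, $\alpha_j+H_j>H_i$ for all $i,j$. This is automatic when the $H_i$ are equal, and it allows $H_i\le\alpha_i$.

Our first result, Theorem \ref{thm:class}, classifies the laws of the recording for fractional Ornstein--Uhlenbeck inputs and analytic $F$. Call a non-zero coupling $\partial_jF_i$ visible if
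\[
\alpha_j+H_j\le H_i+\tfrac12 .
\]
The recording identifies the visible couplings as functions on $\R^d$, the orders of the neurons that receive them, the sums $\alpha_i+H_i$, and the noise intensities. It identifies nothing else. Precisely, two networks that differ in these quantities have singular laws, and two that agree in them have equivalent laws.

Our second result, Theorems \ref{thm:upper} and \ref{thm:lower}, gives optimal estimators for networks with common exponents $\alpha\le1/2$ and $H$. The coupling from one neuron to another is estimated from these two neurons alone. The rest of the network is unknown, and the inputs need not be Gaussian or stationary. The minimax rate changes at $\alpha=1/4$. Above this value it is set by sampling noise. Below it, hidden neurons can conceal a change of size $n^{-\alpha}$ exactly.

Several ingredients have precedents. Drift parameters of linear parabolic stochastic equations can be identified in finite time under a condition on the orders of the operators \cite{HR}. Related thresholds for Gaussian processes appear in \cite{Anderes,vZ}, and equivalence or singularity of laws for nonlinear stochastic partial differential equations is studied in \cite{MS,HKN}. Our statistics are lagged generalized quadratic variations \cite{IL,AC}. The idea that short-time correlations isolate direct links from paths through hidden nodes appears, for ordinary differential equations and long records, in \cite{Chen}. We prove equivalence by coupling and a change of measure, in the spirit of \cite{Hairer}. The difficulty here is that two solutions must be made to coincide although each remembers its whole past. We achieve this with a truncated memory kernel.

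Section \ref{sec:theory} contains the model, the estimators, and the three theorems with their proofs. Section \ref{sec:examples} verifies the assumptions for concrete inputs and discusses examples. Section \ref{sec:conclusions} describes the scope of the results.

\section{Theoretical approach}\label{sec:theory}

\subsection{Model and estimators}

Put $\varphi_a(u)=u_+^{a-1}/\Gamma(a)$ and $I^aY(t)=\int_0^t\varphi_a(t-u)Y(u)\,du$. We understand the Caputo system in the integral form
\begin{equation}\label{eq:model}
V_i=V_i(0)+I^{\alpha_i}[F_i(V)+\eta_i],\qquad i=1,\dots,d,
\end{equation}
with $\alpha_i\in(0,1)$. The window is $J=[T_0,T_1]$, where $T_0>0$ and $\tau=T_1-T_0>0$. We write $\Delta_hY(t)=Y(t)-Y(t-h)$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
There are $H_i\in(0,1)$ and $L\ge1$ such that, for all $i,j$:
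\begin{enumerate}
\item $\|V_i(0)\|_4\le L$, $F_i\in C^2(\R^d)$, and
\[
|F_i(0)|+\sum_m\sup|\partial_mF_i|+\sum_{m,m'}\sup|\partial_m\partial_{m'}F_i|\le L.
\]
\item $\eta_i=G_i+R_i$ with continuous processes $G_i$ on $\R$ and $R_i$ on $[0,T_1]$. Here $G_i(0)=0$ and $\|G_i(t)-G_i(u)\|_4\le L|t-u|^{H_i}$ for $|t-u|\le1$. Also $\|R_i(t)\|_4\le L$, and $\|\Delta_h^2R_i(t)\|_4\le L(t-2h)^{-2}h^{1+H_i}$ for $0<2h<t$.
\item With $s_j=\alpha_j+H_j$, we have $\delta_{ij}:=s_j-H_i>0$.
\end{enumerate}
\end{assumption}

Picard iteration gives a unique continuous solution of \eqref{eq:model}, and a bound on $\sup_{i,t}\|V_i(t)\|_4$. The network is \emph{homogeneous} if $\alpha_i=\alpha$ and $H_i=H$ for all $i$, and then we write $s=\alpha+H$.

The direct extension of the model of \cite{Source} with fractional Brownian noise is the following.

\begin{definition}\label{def:fou}
An \emph{fOU network} has deterministic $V(0)$ and $\eta(0)$, and inputs
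\[
d\eta_i=\Theta_i(b_i-\eta_i)\,dt+\sigma_i\,dB_i,\qquad
B_i(t)=\int_\R[\varphi_{H_i+1/2}(t-u)-\varphi_{H_i+1/2}(-u)]\,dW_i(u).
\]
Here $\Theta_i,b_i\in\R$, $\sigma_i>0$, and the $W_i$ are independent two-sided Wiener processes.
\end{definition}

Thus $B_i$ is a fractional Brownian motion with spectral density $|\lambda|^{-1-2H_i}/(2\pi)$. Assumption \ref{ass}(ii) holds with $G_i=\sigma_iB_i$, because $R_i'=\Theta_i(b_i-\eta_i)$ is $H_i$-H\"older in $L^4$.

For estimation we need much less. Set $\xi_j(t)=h^{-H_j}\Delta_h^2G_j(t)$ and
\[
\rho_H(u)=\frac1{2\pi}\int_\R e^{\ii ux}|1-e^{-\ii x}|^4|x|^{-1-2H}\,dx .
\]

\begin{definition}\label{def:private}
Let $0<\beta\le1/2$. Neuron $j$ has a \emph{private $\beta$-regular input} if $G_j$ is centred and independent of $(G_m)_{m\ne j}$, and for some $\sigma_j\in[1/L,L]$,
\begin{align}
\Big\|\sum_{k=1}^Kc_k\xi_j(t+kh)\Big\|_2&\le L\Big(\sum_{k=1}^Kc_k^2\Big)^{1/2},\label{eq:op}\\
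\Big\|\frac1K\sum_{k=1}^K\xi_j(t+kh)\,\xi_j(t+kh+uh)-\sigma_j^2\rho_{H_j}(u)\Big\|_2&\le LK^{-\beta}\label{eq:lln}
\end{align}
for all real $t,u,c_k$, all $h\in(0,1]$ and all integers $1\le K\le\tau/h$.
\end{definition}

Condition \eqref{eq:lln} is a quantitative, lagged form of the condition on quadratic variations in \cite[Assumption 2.3(iv)]{Vasicek}. Proposition \ref{prop:inputs} shows that the inputs of an fOU network satisfy Definition \ref{def:private} with $\beta=1/2$, and gives non-Gaussian examples.

Let $J'=[t',t'']\subset J$ and $t_k=t'+kh$. We denote by $\av_k$ the average over the $k$ with $[t_k-5h,t_k+h]\subset J'$, and by a bar the time average over $J'$. For processes $Z_i,Z_j$, define
\begin{equation}\label{eq:Q}
Q^h_{ij}(\ell)=\av_k\,\Delta_h^4Z_i(t_k+\ell h)\,\Delta_h^4Z_j(t_k),\qquad \ell\in\{-1,0,1\}.
\end{equation}
Unless stated otherwise, $Z=V$ and $J'=J$. The limits of these statistics involve
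\[
\Lambda_{a,r}(\ell)=\frac1\pi\int_0^\infty\cos\Big(\ell x-\frac{\pi a}2\Big)\Big(2\sin\frac x2\Big)^8x^{-1-2r-a}\,dx,\qquad 0\le a<1,\quad 0<r<2.
\]
Put $\Lambda^+_{a,r}=\Lambda_{a,r}(0)$ and $\Lambda^-_{a,r}=\Lambda_{a,r}(1)-\Lambda_{a,r}(-1)$. Both are smooth in $(a,r)$, and $\Lambda^+_{a,r}>0$. For $a>0$ we also have
\begin{equation}\label{eq:pos}
\Lambda^-_{a,r}=\frac2\pi\sin\frac{\pi a}2\int_0^\infty\sin x\,\Big(2\sin\frac x2\Big)^8x^{-1-2r-a}\,dx>0,
\end{equation}
as one sees by pairing the points $2\pi k+x$ and $2\pi(k+1)-x$ for $0<x<\pi$.

The coupling from neuron $j$ to neuron $i$ at time $t$ is $A_{ij}(t)=\partial_jF_i(V(t))$. In a linear network it is an entry of the connectivity matrix. We shall see that in a homogeneous network, up to noise and smaller terms,
\[
h^{-2s}Q^h_{12}(\ell)\approx h^\alpha\big[\sigma_2^2\bar A_{12}\Lambda_{\alpha,s}(\ell)+\sigma_1^2\bar A_{21}\Lambda_{\alpha,s}(-\ell)\big].
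\]
The dependence on $h$ separates $\alpha$ from $H$, and the dependence on $\ell$ separates the two directions. We are led to the following estimators.

\begin{definition}\label{def:est}
Let $u^h=Q^h_{12}(0)/Q^h_{22}(0)$ and $v^h=(Q^h_{12}(1)-Q^h_{12}(-1))/Q^h_{22}(0)$. Define
\begin{gather*}
\hat s^h=\frac12\log_2\frac{Q^{2h}_{22}(0)}{Q^h_{22}(0)},\qquad
\hat\alpha^h=\log_2\frac{|(u^{2h},v^{2h})|}{|(u^h,v^h)|},\\
\hat A^h(a)=\frac{\Lambda^+_{0,\hat s^h}}{2h^a}\bigg(\frac{u^h}{\Lambda^+_{a,\hat s^h}}+\frac{v^h}{\Lambda^-_{a,\hat s^h}}\bigg).
\end{gather*}
An estimator is set to zero when its formula is undefined.
\end{definition}

\subsection{Small-scale expansions}

We write $Y_h(t)=\cO_p(h^r)$ if, for each $t_*>0$, we have $\|Y_h(t)\|_p\le Ch^r$ for all $t\in[t_*,T_1]$ and all small $h$. Constants, including those implied by $\lesssim$, may depend on $L$, $\beta$, the time intervals and the exponents. In the homogeneous case they are locally uniform in $(\alpha,H)$. They are then also independent of $d$, because every sum over neurons is controlled by Assumption \ref{ass}(i).

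We use the following consequence of Marchaud's inequality \cite[Chapter 2, \S8]{DL}, applied to the functions $t\mapsto\E[\zeta Y(t)]$ with $\zeta$ in the unit ball of the dual space. If $Y$ is continuous and bounded in $L^p$, $p\in\{2,4\}$, then
\begin{equation}\label{eq:marchaud}
\Delta_h^4Y=\cO_p(h^r)\quad\Longrightarrow\quad\Delta_h^qY=\cO_p(h^{r'})\quad\text{for }q\in\{1,2,3\},\ r'\le r,\ r'<q.
\end{equation}

For $0<a<2$, let $\kappa_a=\Delta_1^2\varphi_a$. This kernel is integrable, and its Fourier transform is $(1-e^{-\ii x})^2(\ii x)^{-a}$. Hence the filtered noise
\[
X^a_m(t)=\int_0^\infty\kappa_a(u)\,\xi_m(t-hu)\,du
\]
is bounded in $L^4$, uniformly in $t$ and $h\le1$.

\begin{lemma}\label{lem:smooth}
Let $0<a<2$, $0\le r\le2$ and $p\in\{2,4\}$. If $Y$ is continuous and bounded in $L^p$ on $[0,T_1]$, and $\Delta_h^2Y=\cO_p(h^r)$, then $\Delta_h^4I^aY=\cO_p(h^{a+r})$. Moreover,
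\begin{equation}\label{eq:noise}
\Delta_h^4I^aG_m=h^{a+H_m}X_m^a+\cO_4(h^4),\qquad
\Delta_h^4I^{\alpha_m}\eta_m=h^{s_m}X_m^{\alpha_m}+\cO_4(h^{s_m+1}).
\end{equation}
\end{lemma}

\begin{proof}
Extend $Y$ by zero to negative times. Then
\begin{equation}\label{eq:psi}
\Delta_h^4I^aY(t)=h^a\int_0^\infty\Delta_1^2\kappa_a(u)\,Y(t-hu)\,du,\qquad |\Delta_1^2\kappa_a(u)|\lesssim u^{a-5}\quad(u\ge5).
\end{equation}
Choose a smooth $\chi$ equal to one on $(-\infty,t_*/4]$ and to zero on $[t_*/2,\infty)$. Split $\kappa_a$ into $\chi(h\cdot)\kappa_a$ and $(1-\chi(h\cdot))\kappa_a$. In the first part we move the second difference onto $Y$, which bounds the integral by $Ch^r$. The second difference of the second part is at most $Cu^{a-5}$ in absolute value and vanishes for $u<t_*/(4h)$. It contributes at most $Ch^{4-a}\le Ch^r$. This proves the first claim.

The quantity $h^{a+H_m}X^a_m$ is the right-hand side of the identity in \eqref{eq:psi} with the two-sided process $G_m$ in place of $Y$. Since $\|G_m(t)\|_4\le L(1+|t|)$, negative times contribute at most $Ch^a\int_{t/h}^\infty u^{a-5}(1+hu)\,du\lesssim h^4$. Applying the first claim to $R_m$ completes the proof.
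\end{proof}

Fix $\gamma$ with $0<\gamma\le\min_{i,j}\min\{\delta_{ij},1-\alpha_i\}$. Since $\delta_{ii}=\alpha_i$, we have $\gamma\le\alpha_i<s_i$ and $s_i+\gamma<2$. The next lemma shows that at small scales a nonlinearity acts through its gradient.

\begin{lemma}\label{lem:lin}
We have $\Delta_hV_m=\cO_4(h^\nu)$ whenever $\nu\le s_m$ and $\nu<1$. Let $g$ be non-constant and satisfy the bound imposed on $F_i$ in Assumption \ref{ass}, with any constant. Put $r=\min\{s_m:\partial_mg\not\equiv0\}$. Then, for $0<a<1$,
\begin{equation}\label{eq:lin}
\Delta_h^4I^a[g(V)](t)=\sum_mh^{a+s_m}\,\partial_mg(V(t))\,X_m^{a+\alpha_m}(t)+\cO_2(h^{a+r+\gamma}).
\end{equation}
\end{lemma}

\begin{proof}
Let $H^*=\max_iH_i$. Suppose that $\Delta_hV_m=\cO_4(h^q)$ for all $m$, with $0\le q\le H^*$. This holds for $q=0$. Lemma \ref{lem:smooth} and \eqref{eq:model} give $\Delta_h^4V_i=\cO_4(h^{\min(q+\alpha_i,s_i)})$. As $s_i>H^*$, \eqref{eq:marchaud} allows us to replace $q$ by $\min(q+\gamma,H^*)$. After finitely many steps $q=H^*$, and then $\Delta_h^4V_i=\cO_4(h^{s_i})$. By \eqref{eq:marchaud} we obtain the first claim, as well as $\Delta_h^2V_i=\cO_4(h^{s_i})$.

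Let $s_*=\min_ms_m$. Taylor's formula and the first claim with $\nu=s_*/2$ give $\Delta_h^2F_i(V)=\cO_2(h^{s_*})$. Consider
\[
P_i=V_i-I^{\alpha_i}G_i=V_i(0)+I^{\alpha_i}[F_i(V)+R_i].
\]
Since $\alpha_i+s_*\ge s_i+\gamma$, Lemma \ref{lem:smooth} and \eqref{eq:marchaud} yield $\Delta_h^2P_i=\cO_2(h^{s_i+\gamma})$.

Now fix $t\ge t_*$. For $0\le u\le t$, write
\[
g(V(u))=g(V(t))+\sum_m\partial_mg(V(t))\big[I^{\alpha_m}G_m(u)+P_m(u)-V_m(t)\big]+e(u).
\]
We have $\|e(u)\|_2\lesssim(t-u)^{r+\gamma}$. For $u$ near $t$ this follows from the first claim with $\nu=(r+\gamma)/2$, and for other $u$ from the boundedness of $V$ in $L^4$. Apply $\Delta_h^4I^a$ in the variable $u$ and evaluate at $t$. The terms constant in $u$ give $\cO_2(h^4)$. The terms $P_m$ give $\cO_2(h^{a+r+\gamma})$ by Lemma \ref{lem:smooth}. So does $e$, by \eqref{eq:psi}, because $\int_0^\infty|\Delta_1^2\kappa_a(u)|u^{r+\gamma}du<\infty$. By \eqref{eq:noise}, the terms $I^{\alpha_m}G_m$ give the sum in \eqref{eq:lin} up to $\cO_2(h^4)$.
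\end{proof}

The coefficients in \eqref{eq:lin} depend on the noise that they multiply. We next show that they can nevertheless be averaged separately. Set
\[
N^h_{ij}(\ell)=\av_k\,X_i^{\alpha_i}(t_k+\ell h)\,X_j^{\alpha_j}(t_k).
\]

\begin{lemma}\label{lem:cov}
Let neurons $i$ and $j$, possibly equal, have private $\beta$-regular inputs, and let $0<\varepsilon\le\min(\gamma,\beta,\delta)$. Suppose that for $\iota\in\{i,j\}$, uniformly on $J'$,
\begin{equation}\label{eq:Z}
h^{-s_\iota}\Delta_h^4Z_\iota=X_\iota^{\alpha_\iota}+h^\delta\sum_mM_{\iota m}X_m^{a_{\iota m}+\alpha_m}+\cO_2(h^{\delta+\varepsilon}).
\end{equation}
Here $a_{\iota m}\in(0,1)$ and $M_{\iota m}=\phi_{\iota m}(V)$, where the numbers $C_{\iota m}=\sup|\phi_{\iota m}|+\sum_{m'}\sup|\partial_{m'}\phi_{\iota m}|$ satisfy $\sum_mC_{\iota m}\le C$. Then
\begin{equation}\label{eq:cov}
\begin{split}
h^{-s_i-s_j}Q^h_{ij}(\ell)&=N^h_{ij}(\ell)+h^\delta\,\Xi(\ell)+\cO_1(h^{\delta+\varepsilon}),\\
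\Xi(\ell)&=\sigma_j^2\bar M_{ij}\Lambda_{a_{ij},s_j}(\ell)+\sigma_i^2\bar M_{ji}\Lambda_{a_{ji},s_i}(-\ell).
\end{split}
\end{equation}
Regardless of \eqref{eq:Z}, we have $N^h_{jj}(\ell)=\sigma_j^2\Lambda_{0,s_j}(\ell)+\cO_2(h^\beta)$, and in an fOU network this error is centred. If $i\ne j$, then $N^h_{ij}(\ell)$ is centred. If $i\ne j$, or if $G_i$ is Gaussian, then
\begin{equation}\label{eq:scales}
\big|\operatorname{Cov}\big(N^h_{ij}(\ell),N^{h'}_{ij}(\ell')\big)\big|\lesssim\min(h,h').
\end{equation}
\end{lemma}

\begin{proof}
Multiply the two expansions \eqref{eq:Z}. Products containing a remainder or two factors $h^\delta$ are $\cO_1(h^{\delta+\varepsilon})$. It remains to treat the cross terms. Fix $m$, write $a=a_{im}$, and put
\[
c_k=M_{im}(t_k+\ell h),\qquad
\zeta_k=X_m^{a+\alpha_m}(t_k+\ell h)X_j^{\alpha_j}(t_k)-\mathbf 1_{m=j}\,\sigma_j^2\Lambda_{a,s_j}(\ell).
\]
For every set $\mathcal I$ of consecutive indices,
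\begin{equation}\label{eq:block}
\Big\|\sum_{k\in\mathcal I}\zeta_k\Big\|_2\lesssim|\mathcal I|^{1-\beta}.
\end{equation}
For $m\ne j$, condition on $G_m$ and use \eqref{eq:op}, which passes from $\xi_j$ to $X_j^{\alpha_j}$ by Minkowski's inequality. This gives the bound $C|\mathcal I|^{1/2}$. For $m=j$, use \eqref{eq:lln}, Minkowski's inequality and the identity
\[
\iint\kappa_{a+\alpha_j}(u)\kappa_{\alpha_j}(v)\rho_{H_j}(\ell-u+v)\,du\,dv
=\frac1{2\pi}\int_\R e^{\ii\ell x}(\ii x)^{-a}\frac{|1-e^{-\ii x}|^8}{|x|^{1+2s_j}}\,dx=\Lambda_{a,s_j}(\ell).
\]
With $a=0$, the same argument proves the assertions about $N^h_{jj}$.

Let $K\asymp1/h$ be the number of indices, and let $\nu=(s_*+\gamma)/2>\varepsilon$. By Lemma \ref{lem:lin}, $\|c_k-c_{k'}\|_2\lesssim C_{im}(|k-k'|/K)^\nu$. Cut the indices into consecutive blocks of length $2^p$, the last one possibly shorter. Let $c^{(p)}_k$ be the value of $c$ at the first index of the block containing $k$. Then $c^{(0)}=c$, and $c^{(P)}$ is constant when $K\le2^P<2K$. The difference $c^{(p)}-c^{(p+1)}$ is constant on each block of level $p$. Telescoping, the Cauchy--Schwarz inequality and \eqref{eq:block} give
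\[
\Big\|\sum_kc_k\zeta_k\Big\|_1\lesssim C_{im}\Big(K^{1-\varepsilon}+\sum_{p<P}\frac K{2^p}\Big(\frac{2^p}K\Big)^\nu2^{p(1-\varepsilon)}\Big)\lesssim C_{im}K^{1-\varepsilon}.
\]
Also $\av_kc_k=\bar M_{im}+\cO_2(h^\nu)$. Summing over $m$, and treating the cross terms with $i$ and $j$ exchanged in the same way, we obtain \eqref{eq:cov}.

Finally, let $i\ne j$. Independence shows that $N^h_{ij}$ is centred, and that the covariance in \eqref{eq:scales} equals $\operatorname{tr}(\Sigma_i\Sigma_j^\top)/(KK')$. Here $\Sigma_i$ is the $K\times K'$ matrix of covariances between the values of $X_i^{\alpha_i}$ at the two meshes, and similarly for $\Sigma_j$. By \eqref{eq:op} these matrices have bounded operator norms. Their ranks are at most $\min(K,K')$, so \eqref{eq:scales} follows. If $i=j$ and $G_i$ is Gaussian, Isserlis' formula gives a sum of two such traces.
\end{proof}

\subsection{Identifiability}

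\begin{definition}
In an fOU network, a pair $(i,j)$, possibly with $i=j$, is \emph{visible} if $\partial_jF_i\not\equiv0$ and $\alpha_j+H_j\le H_i+1/2$. The \emph{signature} of the network consists of the numbers $(s_i,\sigma_i)_{i\le d}$, the set of visible pairs, and, for each visible pair $(i,j)$, the order $\alpha_i$ and the function $\partial_jF_i$.
\end{definition}

\begin{thm}\label{thm:class}
Let $\PP_J$ and $\tilde\PP_J$ be the laws on $C(J;\R^d)$ of the potentials of two fOU networks satisfying Assumption \ref{ass}.
\begin{enumerate}
\item If the signatures agree, then $\PP_J$ and $\tilde\PP_J$ are equivalent.
\item If the signatures differ and both drifts are real analytic, then $\PP_J$ and $\tilde\PP_J$ are mutually singular.
\end{enumerate}
\end{thm}

\begin{proof}
A tilde marks the quantities of the second network.

\emph{Step 1: reduction.} Lemmas \ref{lem:smooth} and \ref{lem:lin} give $h^{-s_i}\Delta_h^4V_i=X_i^{\alpha_i}+\cO_2(h^\gamma)$. By Lemma \ref{lem:cov}, $h^{-2s_i}Q^h_{ii}(0)\to\sigma_i^2\Lambda^+_{0,s_i}$ in probability. The laws are therefore singular unless $s_i=\tilde s_i$ and $\sigma_i=\tilde\sigma_i$ for all $i$, which we now assume.

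Let $\mathcal T_i=\{(\alpha_i,F_i-\tilde F_i)\}$ if $\alpha_i=\tilde\alpha_i$, and $\mathcal T_i=\{(\alpha_i,F_i),(\tilde\alpha_i,-\tilde F_i)\}$ otherwise. The first network satisfies
\begin{equation}\label{eq:residual}
V_i-I^{\tilde\alpha_i}[\tilde F_i(V)]=V_i(0)+I^{\alpha_i}\eta_i+\sum_{(a,g)\in\mathcal T_i}I^a[g(V)].
\end{equation}
Define
\[
\delta=\min\{a+s_j-s_i:\ 1\le i,j\le d,\ (a,g)\in\mathcal T_i,\ \partial_jg\not\equiv0\},\qquad\min\emptyset=\infty .
\]
Each number in this set is $\delta_{ij}$ or $\tilde\delta_{ij}$, so $\delta>0$. If $\alpha_i=\tilde\alpha_i$, the signatures agree in row $i$ exactly when $\partial_j(F_i-\tilde F_i)\equiv0$ for all $j$ with $\delta_{ij}\le1/2$. If $\alpha_i\ne\tilde\alpha_i$, they agree in row $i$ exactly when neither network has a visible pair in that row. Hence the signatures agree if and only if $\delta>1/2$.

\emph{Step 2: the defect is smooth when $\delta>1/2$.} Build both inputs from the same Wiener processes, and define
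\[
\mathcal E_i=V_i-\tilde V_i(0)-I^{\tilde\alpha_i}[\tilde F_i(V)+\tilde\eta_i].
\]
The processes $h^{s_i}X_i^{\alpha_i}$ and $h^{s_i}\tilde X_i^{\tilde\alpha_i}$ coincide. Indeed, both are moving averages of $dW_i$ whose kernel has Fourier transform $\sigma_i(1-e^{-\ii h\lambda})^4(\ii\lambda)^{-s_i-1/2}$. By \eqref{eq:noise}, \eqref{eq:lin} and \eqref{eq:residual},
\begin{equation}\label{eq:defect}
\Delta_h^4\mathcal E_i=\cO_2(h^{r_i}),\qquad r_i=s_i+\min(\delta,1)\in(s_i+\tfrac12,3).
\end{equation}

\emph{Step 3: steering the second network onto the first.} Choose a smooth $\omega:\R\to[0,1]$ equal to one on $(-\infty,1/4]$ and to zero on $[1/2,\infty)$. Let $Y$ solve
\begin{equation}\label{eq:control}
Y_i(t)=-\omega\Big(\frac t{T_0}\Big)\mathcal E_i(t)+\int_0^{t\wedge T_0}\varphi_{\tilde\alpha_i}(t-u)\,\omega\Big(\frac{t-u}{T_0-u}\Big)\Phi_i(u)\,du,
\end{equation}
where $\Phi=\tilde F(V+Y)-\tilde F(V)$. Picard iteration gives a pathwise bounded solution, adapted to the filtration of $W$. For $t\ge T_0$ both cutoffs vanish. Thus $Y=0$ and $\Phi=0$ on $J$.

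For $t<T_0$, the integral in \eqref{eq:control} involves only times $u$ with $T_0-u\le2(T_0-t)$. Let $\mu(x)=\sup\{|Y(t)|:T_0-x\le t\le T_0\}$ and $a_*=\min_i\tilde\alpha_i$. Since $|\Phi|\lesssim|Y|$, we get
\[
\mu(x)\lesssim x^{a_*}\mu(2x),\qquad 0<x\le T_0/2.
\]
By iteration, $Y(t)$ and $\Phi(t)$ vanish faster than every power of $T_0-t$ as $t\uparrow T_0$.

Set
\begin{equation}\label{eq:y}
y_i(t)=\Big[1-\omega\Big(\frac t{T_0}\Big)\Big]\mathcal E_i(t)-\int_0^{T_0}\varphi_{\tilde\alpha_i}(t-u)\Big[1-\omega\Big(\frac{t-u}{T_0-u}\Big)\Big]\Phi_i(u)\,du .
\end{equation}
Then $U=V+Y$ equals $V$ on $J$, and by \eqref{eq:control} it satisfies
\begin{equation}\label{eq:U}
U_i=\tilde V_i(0)+I^{\tilde\alpha_i}[\tilde F_i(U)+\tilde\eta_i]+y_i\qquad\text{on }[0,T_1].
\end{equation}
The process $y$ is adapted and vanishes on $[0,T_0/4]$. The kernel in \eqref{eq:y} is smooth in $t$, and its $q$th derivative is bounded by $C_q(T_0-u)^{\tilde\alpha_i-1-q}$. By the decay of $\Phi$, the integral in \eqref{eq:y} has smooth paths. The first term of \eqref{eq:y} satisfies \eqref{eq:defect}. This follows from the discrete Leibniz rule, since \eqref{eq:marchaud} gives $\Delta_h^q\mathcal E_i=\cO_2(h^{\min(r_i,q-1/2)})$ for $q=1,2,3$.

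\emph{Step 4: change of measure.} Extend $y_i$ by zero to negative times. With $r=s_i+1/2$, define the Marchaud derivative
\[
w_i(t)=\frac1{c_r}\int_0^\infty\Delta_v^4y_i(t)\,v^{-1-r}dv,\qquad c_r=\int_0^\infty(1-e^{-v})^4v^{-1-r}dv .
\]
Since $r<r_i$, this integral almost surely converges absolutely in $L^2[0,T_1]$, and $w_i$ is adapted. We have $I^rw_i=y_i$. For smooth functions vanishing on $(-\infty,0]$ this identity follows by Laplace transformation. The general case follows by convolving with mollifiers supported in $(0,\infty)$.

By \eqref{eq:U}, $U$ is the solution of the second network with inputs $\tilde\eta_i+I^{\tilde H_i+1/2}w_i$. By Definition \ref{def:fou}, these inputs result from adding to $dW_i$ the drift
\[
\sigma_i^{-1}\big(w_i+\tilde\Theta_iI^1w_i\big)\,dt\qquad\text{on }[0,T_1].
\]
This drift is adapted and almost surely square integrable. The law of the shifted Wiener process is therefore absolutely continuous with respect to that of $W$. To see this, stop the drift when its energy reaches $k$, apply Girsanov's theorem conditionally on the past before time zero, and let $k\to\infty$. As $U=V$ on $J$, we obtain $\PP_J\ll\tilde\PP_J$. Exchanging the two networks proves (i).

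\emph{Step 5: a separating statistic when $\delta\le1/2$.} The processes
\[
Z_m=V_m-I^{\tilde\alpha_m}[\mathbf 1_J\tilde F_m(V)]
\]
are, on $J$, functions of the recording. Let $J'\subset(T_0,T_1)$ be a compact interval with rational endpoints. On $J'$, removing the indicator changes $\Delta_h^4Z_m$ by $\cO_2(h^4)$.

In the first network, \eqref{eq:noise}, \eqref{eq:lin} and \eqref{eq:residual} give \eqref{eq:Z} for some $\varepsilon>0$. The coefficient $M_{\iota m}$ is $\partial_mg(V)$, with $a_{\iota m}=a$, if some $(a,g)\in\mathcal T_\iota$ has $a+s_m-s_\iota=\delta$. There is at most one such element. If there is none, then $M_{\iota m}=0$ and $a_{\iota m}$ is arbitrary. In the second network, \eqref{eq:Z} holds with all coefficients zero, by \eqref{eq:noise}.

Let $i,j$ and $(a,g)$ attain the minimum defining $\delta$. With $h_p=2^{-p}$, consider
\[
S_P(\ell)=\frac1P\sum_{p=P+1}^{2P}h_p^{-\delta}\Big(h_p^{-s_i-s_j}Q^{h_p}_{ij}(\ell)-\mathbf 1_{i=j}\,\sigma_i^2\Lambda_{0,s_i}(\ell)\Big),
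\]
where $Q$ is computed from $Z$ on $J'$. By \eqref{eq:scales} and $\delta\le1/2$, the centred noise in $S_P$ has variance at most $CP^{-2}\sum_{p,p'}2^{-|p-p'|/2}\lesssim1/P$. Hence, along $P=2^k$, $S_P(\ell)$ converges almost surely to $\Xi(\ell)$ in the first network and to zero in the second.

If $\Xi(-1)=\Xi(0)=\Xi(1)=0$, then $\bar M_{ij}=0$. For $i=j$ this follows from $\Xi(0)=0$. For $i\ne j$ we have
\[
\sigma_j^2\bar M_{ij}\Lambda^+_{a_{ij},s_j}+\sigma_i^2\bar M_{ji}\Lambda^+_{a_{ji},s_i}=0,\qquad
\sigma_j^2\bar M_{ij}\Lambda^-_{a_{ij},s_j}-\sigma_i^2\bar M_{ji}\Lambda^-_{a_{ji},s_i}=0,
\]
and this system is nonsingular by \eqref{eq:pos}. Consider the event that the three limits vanish for every $J'$. It has $\tilde\PP_J$-probability one. In the first network, it almost surely forces the continuous function $M_{ij}=\partial_jg(V)$ to vanish on $J$. The zero set $\mathcal Z$ of the non-zero analytic function $\partial_jg$ is Lebesgue null. It remains to show that $\PP(V(T_1)\in\mathcal Z)=0$.

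\emph{Step 6: $V(T_1)$ has a density.} Take a smooth nondecreasing $\psi$ that vanishes up to time $T_1-\epsilon>0$ and has $\psi(T_1)>0$. For $x\in\R^d$, let $V^x$ be the solution with inputs $\eta_m+x_m\psi/I^{\alpha_m}\psi(T_1)$. Use the maximum norm on $\R^d$. For small $\epsilon$, the drift contributes at most $\frac13\sup_t|V^x(t)-V^{x'}(t)|$ to $V^x-V^{x'}$. It follows that $\sup_t|V^x(t)-V^{x'}(t)|\le\frac32|x-x'|$, and then that $|V^x(T_1)-V^{x'}(T_1)|\ge\frac12|x-x'|$. So $\{x:V^x(T_1)\in\mathcal Z\}$ is a null set for every path of the input. By Fubini's theorem, $\PP(V^x(T_1)\in\mathcal Z)=0$ for some $x$. As in Step 4, the perturbation is a Cameron--Martin shift, now deterministic. The laws of $V^x$ and $V$ are thus equivalent, which completes the proof.
\end{proof}

\begin{remark}
Part (i) concerns continuous observation of all neurons. It therefore rules out consistent estimation of any parameter that is not a function of the signature, under every sampling scheme within $J$. In part (ii), analyticity serves only to ensure that the path visits the region where the drifts differ.
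\end{remark}

\subsection{Estimation from two neurons}

We now observe only $V_1$ and $V_2$, at the times $T_0+kh$ with $h=\tau/n$ and $k=0,\dots,n$. The inputs of the other neurons need only satisfy Assumption \ref{ass}, and they may depend on each other arbitrarily.

\begin{thm}\label{thm:upper}
Consider a homogeneous network in which neurons $1$ and $2$ have private $\beta$-regular inputs. Put $r_n=n^{-\min(\alpha,\,1/2-\alpha,\,\beta)}$.
\begin{enumerate}
\item If $\alpha<1/2$, then $\hat A^h(\alpha)-\bar A_{12}=O_\PP(r_n)$.
\item If $\alpha<1/2$, then on the event $\{|\bar A_{12}|+|\bar A_{21}|\ge1/L\}$,
\[
\hat\alpha^h-\alpha=O_\PP(r_n),\qquad \hat A^h(\hat\alpha^h)-\bar A_{12}=O_\PP(r_n\log n).
\]
\item If $\alpha=1/2$ and $P=\lfloor\frac12\log_2n\rfloor$, then
\[
\frac1P\sum_{p=0}^{P-1}\hat A^{2^ph}(\tfrac12)-\bar A_{12}=O_\PP\big((\log n)^{-1/2}\big).
\]
\item Suppose that $1/4<\alpha<1/2$, and that $G_1=\sigma_1B_1$ and $G_2=\sigma_2B_2$ as in Definition \ref{def:fou}. Then $n^{1/2-\alpha}(\hat A^h(\alpha)-\bar A_{12})$ converges in law to a centred normal variable with variance
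\[
\frac{\sigma_1^2}{\tau^{2\alpha}\sigma_2^2}\sum_{\ell,\ell'=-1}^1w_\ell w_{\ell'}\sum_{k\in\mathbb Z}\Lambda_{0,s}(k+\ell-\ell')\Lambda_{0,s}(k),
\]
where $w_0=1/(2\Lambda^+_{\alpha,s})$ and $w_{\pm1}=\pm1/(2\Lambda^-_{\alpha,s})$.
\end{enumerate}
For fixed $L$ and $\beta$, the bounds in \textnormal{(i)--(iii)} are uniform over networks of all sizes and locally uniform in $(\alpha,H)$.
\end{thm}

\begin{proof}
Take $\gamma=\min(\alpha,\beta)$. By \eqref{eq:model}, \eqref{eq:noise} and \eqref{eq:lin}, the process $Z=V$ satisfies \eqref{eq:Z} with $\delta=a_{\iota m}=\alpha$, $\varepsilon=\gamma$ and $M=A$. Lemma \ref{lem:cov} gives $h^{-2s}Q^h_{22}(0)=\sigma_2^2\Lambda^+_{0,s}+\cO_1(h^\gamma)$ and
\begin{equation}\label{eq:main}
h^{-2s-\alpha}Q^h_{12}(\ell)=\sigma_2^2\bar A_{12}\Lambda_{\alpha,s}(\ell)+\sigma_1^2\bar A_{21}\Lambda_{\alpha,s}(-\ell)+h^{-\alpha}N^h_{12}(\ell)+\cO_1(h^\gamma),
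\end{equation}
with $N^h_{12}(\ell)=\cO_2(h^{1/2})$.

Let $1\le x\le h^{-\gamma/2}$, with $h$ small. By Markov's inequality, the following bounds hold outside an event of probability $C/x$. The left-hand side of \eqref{eq:main} is at most $x$ in absolute value. Its remainder, the error of $h^{-2s}Q^h_{22}(0)$, and $|\hat s^h-s|$ are at most $Cxh^\gamma$. The weights satisfy $\sum_\ell w_\ell\Lambda_{\alpha,s}(\ell)=1$ and $\sum_\ell w_\ell\Lambda_{\alpha,s}(-\ell)=0$. By the smoothness of $\Lambda^\pm$, we conclude that
\begin{equation}\label{eq:linearised}
\hat A^h(\alpha)=\bar A_{12}+\frac{h^{-\alpha}}{\sigma_2^2}\sum_\ell w_\ell N^h_{12}(\ell)+e^h,\qquad \PP(|e^h|>Cx^2h^\gamma)\le\frac Cx .
\end{equation}
This proves (i).

For (ii), put $\vartheta=\sigma_1^2/\sigma_2^2$. At both meshes $h'\in\{h,2h\}$, \eqref{eq:main} gives
\[
(h')^{-\alpha}(u^{h'},v^{h'})=\frac1{\Lambda^+_{0,s}}\Big(\Lambda^+_{\alpha,s}(\bar A_{12}+\vartheta\bar A_{21}),\ \Lambda^-_{\alpha,s}(\bar A_{12}-\vartheta\bar A_{21})\Big)+O_\PP(r_n).
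\]
On the stated event the leading vector is bounded away from zero, and the bound for $\hat\alpha^h$ follows. Then $h^{\alpha-\hat\alpha^h}=1+O_\PP(r_n\log n)$, which gives the bound for $\hat A^h(\hat\alpha^h)$.

For (iii), apply \eqref{eq:linearised} at each mesh $2^ph\lesssim n^{-1/2}$, with $x=(2^ph)^{-\gamma/3}$. Outside an event of probability $Cn^{-\gamma/6}$, all the remainders are at most $Cn^{-\gamma/6}$. By \eqref{eq:scales}, the average of the noise terms has variance $O(1/P)$.

In (iv) we may take $\beta=1/2$, so that $e^h=O_\PP(n^{-\alpha})=o_\PP(n^{\alpha-1/2})$. The sequences $(X_j^\alpha(t_k))_k$, $j=1,2$, are independent, stationary and Gaussian. Their covariances $\sigma_j^2\Lambda_{0,s}(k)$ do not depend on $h$, and they are square summable because the spectral density is bounded. The noise in \eqref{eq:linearised} is an average of a function of Hermite rank two. For such functions, square summability of the covariances implies the central limit theorem \cite[Theorem 4]{Arcones}. The variance is computed by independence.
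\end{proof}

\begin{remark}
The window is arbitrary and $A_{12}$ is continuous. For a known $\alpha\le1/2$, the two recorded paths therefore determine the function $t\mapsto\partial_2F_1(V(t))$ on $J$ almost surely, although it may depend on hidden neurons. If $\alpha<1/2$ is unknown, it can be estimated from any coupled pair and then used for all other pairs. The input index is estimated by $\hat s^h-\hat\alpha^h$.
\end{remark}

We next show that these rates cannot be improved. Put $r_n^*=n^{-\min(\alpha,1/2-\alpha)}$ for $\alpha<1/2$, and $r_n^*=(\log n)^{-1/2}$ for $\alpha=1/2$.

\begin{thm}\label{thm:lower}
Let $0<\alpha\le1/2$ and $0<H<1$. There are $L,c>0$ such that, for all large $n$, there exist pairs of homogeneous linear Gaussian networks of four neurons with the following properties. Both networks satisfy the hypotheses of Theorem \ref{thm:upper} with $\beta=1/2$, and have $A_{12}\ge1/2$. The first has exponents $(\alpha,H)$. The laws of their observations are at total variation distance at most $1/2$. Moreover, either of the following can be arranged.
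\begin{enumerate}
\item The exponents agree, and the couplings $A_{12}$ differ by at least $cr_n^*/2$.
\item Provided $\alpha<1/2$, the second network has exponents $(\alpha+cr_n^*,H-cr_n^*)$, and the couplings differ by at least $c\,r_n^*(\log n)/2$.
\end{enumerate}
If $\alpha\le1/4$, the two laws can be taken identical.
\end{thm}

Every estimator therefore errs by half the stated difference with probability at least $1/4$ in one of the two networks. The rates in Theorem \ref{thm:upper}(i)--(iii) are thus minimax whenever $\beta\ge\min(\alpha,1/2-\alpha)$, and in particular whenever $\beta\ge1/4$.

\begin{proof}
\emph{Step 1: a family of networks.} Write $\jl=(1+\lambda^2)^{1/2}$ and $s=\alpha+H$. Let $a$ be close to $\alpha$, let $\mu_\pm\in[1,3]$, and let $m_\pm:\R\to[0,2]$ be even and measurable. Put $z=(\ii\lambda)^a$ and $f=\jl^{-1-2(s-a)}$. Take four independent centred stationary Gaussian processes: $\zeta_\pm$ with spectral density $f$, and $\zeta'_\pm$ with spectral densities $m_\pm f|z+1|^2\jl^{-2a}\le8f$. Let $U_\pm,V_\pm$ be the stationary solutions of
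\[
\mathbf D^aU_\pm=-U_\pm+\zeta'_\pm,\qquad \mathbf D^aV_\pm=-\mu_\pm V_\pm+U_\pm+\zeta_\pm,
\]
where $\mathbf D^a$ is the Marchaud derivative on $\R$, with Fourier multiplier $z$. The recorded neurons are $V_1=(V_++V_-)/\sqrt2$ and $V_2=(V_+-V_-)/\sqrt2$, and the hidden ones are $U_\pm$. Then $A_{12}=(\mu_--\mu_+)/2$. The recorded inputs $(\zeta_+\pm\zeta_-)/\sqrt2$ are independent and have spectral density $f$.

Each component $Y$ is H\"older continuous of an order larger than $a$. Its Caputo derivative is
\[
D^aY(t)=\mathbf D^aY(t)+\frac a{\Gamma(1-a)}\int_{-\infty}^0\frac{Y(u)-Y(0)}{(t-u)^{1+a}}\,du .
\]
The last term is continuous and bounded in $L^4$ for $t\ge0$, and its second derivative is at most $Ct^{-2}$ in $L^4$. We include it in $R_i$, together with the initial value of the stationary input. Assumption \ref{ass} then holds, and Definition \ref{def:private} holds with $\beta=1/2$ by Proposition \ref{prop:inputs}(i). One constant $L$ serves for the whole family.

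Observing $V_1,V_2$ is the same as observing the independent processes $V_\pm$, which we treat separately. Omitting the sign, the spectral density is
\begin{equation}\label{eq:S}
S(\lambda)=\jl^{-1-2s}\,\frac{1+m(\lambda)\jl^{-2a}}{y^{2a}+2\cos(\pi a/2)\,y^ax+x^2},\qquad y=\frac{|\lambda|}\jl,\quad x=\mu\jl^{-a}.
\end{equation}
The denominator is bounded above and away from zero.

\emph{Step 2: the perturbation.} Take $m_\pm=1$. In case (i), let $a=\alpha$, $(\mu_+,\mu_-)=e^\epsilon(1,2)$ and $\varpi=1$. In case (ii), let $a=\alpha+\epsilon$, $(\mu_+,\mu_-)=n^\epsilon(1,2)$ and $\varpi(\lambda)=1+|\log(n/\jl)|$. The two networks correspond to $\epsilon=0$ and $\epsilon=cr_n^*$, so their parameters differ as claimed. In case (ii) we have $n^\epsilon\to1$.

Along this path $x\lesssim\jl^{-\alpha}$ and $|\partial_\epsilon x|\le x\varpi$. Also $|\partial_ay^a|\lesssim\jl^{-2}$ and $|\partial_a\jl^{-2a}|\lesssim\jl^{-\alpha}$. Differentiating \eqref{eq:S} gives
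\[
|S_\epsilon-S_0|\lesssim\epsilon\jl^{-1-2s-\alpha}\varpi\qquad\text{on }\R.
\]
The law of the samples is determined by the folded density $g_\epsilon(\lambda)=\sum_{k\in\mathbb Z}S_\epsilon(\lambda+2\pi k/h)$ on $\mathcal B=[-\pi/h,\pi/h]$. Summing over $k$, we find that on $\mathcal B$
\begin{equation}\label{eq:theta}
g_0\asymp\jl^{-1-2s},\qquad \theta:=g_\epsilon/g_0-1\quad\text{satisfies}\quad|\theta|\lesssim\epsilon\jl^{-\alpha}\varpi .
\end{equation}

\emph{Step 3: $\alpha\le1/4$.} Here $\epsilon=cn^{-\alpha}$. In the second network, replace $m=1$ by $1+m'$, with $m'$ supported in $\mathcal B$. By \eqref{eq:S}, this adds to $g_\epsilon$ the function $m'$ times a factor comparable to $g_0\jl^{-2\alpha}$. We can therefore make $g_\epsilon=g_0$ with an even $m'$ satisfying
\[
|m'|\lesssim\epsilon\jl^\alpha\varpi\lesssim\epsilon n^\alpha=c .
\]
For small $c$ we have $|m'|\le1$. The network is then admissible, and the two laws coincide.

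\emph{Step 4: $\alpha>1/4$.} Let $p_0,\dots,p_n$ be an orthonormal basis of the span of $e^{\ii kh\lambda}$, $0\le k\le n$, in $L^2(\mathcal B,g_0)$. By periodicity, it is also orthonormal in $L^2(\R,S_0)$. Choose a Schwartz function $\psi$ whose Fourier transform equals one on $[0,\tau]$. Every $p$ in the span satisfies $p=p*\psi$. If $p$ has norm one, the Cauchy--Schwarz inequality gives
\[
|p(\lambda)|^2\le\int_\R\frac{|\psi(\lambda-v)|^2}{S_0(v)}\,dv\lesssim\jl^{1+2s}.
\]
Taking the supremum over $p$ shows that $g_0\sum_k|p_k|^2\lesssim1$ on $\mathcal B$.

Let $\Sigma_\epsilon$ be the covariance matrix of the samples. The matrix $\mathcal M=\Sigma_0^{-1/2}(\Sigma_\epsilon-\Sigma_0)\Sigma_0^{-1/2}$ represents multiplication by $\theta$, followed by projection onto the span. By \eqref{eq:theta},
\[
\|\mathcal M\|_{\mathrm{HS}}^2\le\sum_k\int_{\mathcal B}\theta^2|p_k|^2g_0\,d\lambda\lesssim\epsilon^2\int_{\mathcal B}\jl^{-2\alpha}\varpi^2\,d\lambda\lesssim c^2 .
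\]
Here the last integral is $O(n^{1-2\alpha})$ if $\alpha<1/2$, and $O(\log n)$ in case (i) if $\alpha=1/2$. When $\|\mathcal M\|_{\mathrm{HS}}\le1/2$, the Kullback--Leibler divergence $\frac12[\operatorname{tr}\mathcal M-\log\det(\mathrm{Id}+\mathcal M)]$ is at most $\|\mathcal M\|^2_{\mathrm{HS}}$. Add the divergences for the two signs, take $c$ small, and apply Pinsker's inequality.
\end{proof}

\section{Illustrations}\label{sec:examples}

\subsection{Inputs}

We verify the conditions on the noise for three families. The proof does not use the results of Section \ref{sec:theory}.

\begin{prop}\label{prop:inputs}
Let $G$ be a continuous centred process on $\R$ with $G(0)=0$. In each of the following cases, $G$ satisfies \eqref{eq:op}, \eqref{eq:lln} and the H\"older bound of Assumption \ref{ass}, for some $L$.
\begin{enumerate}
\item $G$ is Gaussian with stationary increments, and on $|\lambda|\ge1$ its spectral measure $\mu$ has a density $f$ with $\big|2\pi|\lambda|^{1+2H}f(\lambda)-\sigma^2\big|\le C|\lambda|^{-\beta}$, where $\sigma>0$ and $0<\beta\le1/2$.
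\item $G$ has the covariance of a process in \textnormal{(i)}, and $G(t)=\sum_m\epsilon_mg_m(t)$ in $L^2$. Here the $g_m$ are deterministic, and the $\epsilon_m$ are independent and centred, with unit variance and bounded fourth moments.
\item $G$ is a Hermite process of order $q\ge2$ and index $H\in(1/2,1)$, and $\beta=(2-2H)/q$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The H\"older bound follows from the spectral representation. With $\hat c(x)=\sum_kc_ke^{\ii kx}$, the square of the left-hand side of \eqref{eq:op} is
\[
h^{-2H}\int_\R|\hat c(h\lambda)|^2|1-e^{-\ii h\lambda}|^4\mu(d\lambda).
\]
The range $|\lambda|\ge1$ contributes at most $C\sum c_k^2$, because the $2\pi$-periodization of $|1-e^{-\ii x}|^4|x|^{-1-2H}$ is bounded. The range $|\lambda|<1$ contributes at most $Ch^{4-2H}K\sum c_k^2\lesssim\sum c_k^2$. The same splitting gives $|\E[\xi(t)\xi(t+uh)]-\sigma^2\rho_H(u)|\lesssim h^\beta\lesssim K^{-\beta}$. By Isserlis' formula and \eqref{eq:op}, the average in \eqref{eq:lln} has variance $O(1/K)$.

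(ii) Second moments are unchanged. The fourth moment of a linear form in the $\epsilon_m$, and the variance of a quadratic form, are bounded by constant multiples of their Gaussian values.

(iii) The covariance is that of a fractional Brownian motion, and all moments are finite. Only the variance in \eqref{eq:lln} needs proof. By self-similarity and bilinearity, it suffices to treat first differences with $h=1$ and $t=0$. The increment over an interval $\mathcal I$ is the multiple Wiener integral of $\int_{\mathcal I}g_x^{\otimes q}dx$, where $\langle g_x,g_y\rangle=C|x-y|^{-\beta}$; see \cite{Tudor}. Let $f_k$ and $f_k'$ be the kernels of the increments over $[k,k+1]$ and $[k+u,k+u+1]$. By the product formula, the variance of the sum of the products of these increments is at most $C\sum_{r<q}\|\sum_kf_k\otimes_rf'_k\|^2$. The inner product of the terms with indices $k$ and $l$ is a constant times
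\[
\int|x-x'|^{-r\beta}|y-y'|^{-r\beta}|x-y|^{-(q-r)\beta}|x'-y'|^{-(q-r)\beta}\,dx\,dx'\,dy\,dy',
\]
taken over $x,x'-u\in[k,k+1]$ and $y,y'-u\in[l,l+1]$. Since $r\beta<1$, this is $O(|k-l|^{-2\beta})$ for $|k-l|\ge2$, uniformly in $u$. The other terms are bounded by the Cauchy--Schwarz inequality. As $2\beta<1$, the total is $O(K^{2-2\beta})$.
\end{proof}

In (i) and (ii), the spectral measure is unrestricted on $|\lambda|<1$. The long-range memory of the input thus has no effect on the rates.

\subsection{Networks}

Consider first the single neuron of \cite{Source}, with $A\ne0$ and fractional Brownian noise. If $\alpha\le1/2$, any window identifies $(\alpha,A,H,\sigma)$, whether or not $H>\alpha$. If $\alpha>1/2$, a window away from the origin identifies only $\alpha+H$ and $\sigma$. In the latter range, access to the initial instant is therefore necessary for estimating $(\alpha,A)$ in bounded time. The orders $0.5$ and $0.7$ simulated in \cite{Source} fall in different regimes. The parameters $\Theta$ and $b$ are never identified on a bounded window.

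Next let $F_i(v)=-c_iv_i+\sum_{j\ne i}w_{ij}\tanh v_j$, with a common Hurst index and arbitrary orders. A non-zero weight $w_{ij}$ is identifiable exactly when $\alpha_j\le1/2$. The deciding order is that of the sending neuron.

Finally, take two neurons with $\alpha_1=\alpha_2=0.6$, $H_1=0.7$ and $H_2=0.5$, and with all couplings non-zero. Then $\delta_{12}=0.4$, $\delta_{11}=\delta_{22}=0.6$ and $\delta_{21}=0.8$. The recording identifies $\partial_2F_1$ and $\alpha_1$. It identifies neither the reverse coupling, nor the two leak terms, nor $\alpha_2$.

\section{Conclusions}\label{sec:conclusions}

For fOU networks with analytic drift, the signature describes exactly what a short recording identifies. A coupling belongs to it when the sending potential is at most half a derivative smoother than the input of the receiving neuron. In homogeneous networks this happens when $\alpha\le1/2$. Two recorded neurons then suffice to estimate their coupling at the optimal rate, and, if they are coupled and $\alpha<1/2$, to separate the memory of the membrane from that of the input.

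The results have definite limits. The classification is proved for fractional Brownian noise, and the rates for common exponents. The rough parts of the recorded inputs must be private, so an equally rough input shared by the two neurons has to pass through at least one hidden neuron. Spike resets and measurement errors are not modelled. All rates are asymptotic, and we have not studied finite-sample performance. Optimal rates for heterogeneous networks, and a classification of the laws under partial observation, remain open.

\begin{thebibliography}{99}

\bibitem{AC} P.-O.~Amblard and J.-F.~Coeurjolly, Identification of the multivariate fractional Brownian motion, {\em IEEE Transactions on Signal Processing}, 59 (2011), 5152--5168.

\bibitem{Anderes} E.~Anderes, On the consistent separation of scale and variance for Gaussian random fields, {\em Annals of Statistics}, 38 (2010), 870--893.

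\bibitem{Arcones} M.~A.~Arcones, Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, {\em Annals of Probability}, 22 (1994), 2242--2274.

\bibitem{Bento} J.~Bento, M.~Ibrahimi and A.~Montanari, Learning networks of stochastic differential equations, {\em Advances in Neural Information Processing Systems}, 23 (2010).

\bibitem{Chen} Y.~Chen, C.~Zhang, T.~Chen, S.~Wang and G.~Hu, Reconstruction of noise-driven nonlinear dynamic networks with some hidden nodes, {\em Science China Physics, Mechanics \& Astronomy}, 60 (2017), 070511.

\bibitem{Ching} E.~S.~C.~Ching and P.~H.~Tam, Effects of hidden nodes on the reconstruction of bidirectional networks, {\em Physical Review E}, 98 (2018), 062318.

\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz, {\em Constructive Approximation}, Springer, Berlin, 1993.

\bibitem{Doddi} H.~Doddi, D.~Deka, S.~Talukdar and M.~Salapaka, Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs, {\em AISTATS}, 2022, arXiv:2110.00852.

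\bibitem{Hairer} M.~Hairer, Ergodicity of stochastic differential equations driven by fractional Brownian motion, {\em Annals of Probability}, 33 (2005), 703--758.

\bibitem{HKN} M.~Hairer, S.~Kusuoka and H.~Nagoji, Singularity of solutions to singular SPDEs, {\em arXiv preprint arXiv:2409.10037}, 2024.

\bibitem{HR} M.~Huebner and B.~L.~Rozovskii, On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, {\em Probability Theory and Related Fields}, 103 (1995), 143--163.

\bibitem{Source} P.~Ilmonen, M.~Laurikkala, E.~Pirozzi, L.~Caputo and L.~Viitasaari, Parameter estimation in generalized fractional neuronal models, {\em arXiv preprint arXiv:2606.09328}, 2026.

\bibitem{Vasicek} P.~Ilmonen, M.~Laurikkala, K.~Ralchenko, T.~Sottinen and L.~Viitasaari, Data driven modeling of multiple interest rates with generalized Vasicek-type models, {\em arXiv preprint arXiv:2509.03208}, 2025.

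\bibitem{IL} J.~Istas and G.~Lang, Quadratic variations and estimation of the local H\"older index of a Gaussian process, {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 33 (1997), 407--436.

\bibitem{MS} J.~C.~Mattingly and T.~M.~Suidan, The small scales of the stochastic Navier--Stokes equations under rough forcing, {\em Journal of Statistical Physics}, 118 (2005), 343--364.

\bibitem{Pirozzi} E.~Pirozzi, Colored noise and a stochastic fractional model for correlated inputs and adaptation in neuronal firing, {\em Biological Cybernetics}, 112 (2018), 25--39.

\bibitem{Teka} W.~Teka, T.~M.~Marinov and F.~Santamaria, Neuronal spike timing adaptation described with a fractional leaky integrate-and-fire model, {\em PLoS Computational Biology}, 10 (2014), e1003526.

\bibitem{Tudor} C.~A.~Tudor, {\em Analysis of Variations for Self-similar Processes}, Springer, Cham, 2013.

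\bibitem{vZ} H.~van Zanten, When is a linear combination of independent fBm's equivalent to a single fBm?, {\em Stochastic Processes and their Applications}, 117 (2007), 57--70.

\bibitem{Zhang} X.~Zhang, Z.~Zhang, Z.~Zhao, S.~Tu, G.~Qu, Y.~Nakahira and P.~Bogdan, Learning fractional-order dynamics from a single trajectory, {\em arXiv preprint arXiv:2609.18127}, 2026.

\end{thebibliography}
\end{document}
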